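\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\fa}{\mathfrak a}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
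\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Sharp Threshold for Observing Degenerate Hyperbolic Equations from the Nondegenerate Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation with coefficient matrix $\diag(H(\theta,r),r^\alpha)$, $0\le\alpha<2$, on a cylinder $M\times(0,1)$ over a closed manifold. The solution is observed only on the nondegenerate end $r=1$. The tangential part has the form $H=H_0(\theta)-r^\beta H_1(\theta,r)$, with $H_1$ conormal at $r=0$; smooth coefficients correspond to $\beta=1$. If $\alpha+\beta\ge2$, observability fails in every time, for every such $H$. Suppose next that $H$ decreases strictly in $r$ at both ends, at the rate $r^{\beta-1}$ at the degenerate one. Then observability holds if and only if $\alpha+\beta<2$ and no ray is trapped, where geodesics lying in the degenerate end do not count as rays. The critical time is the supremum of the lengths of unobserved rays. Under the same monotonicity and nontrapping conditions, waves of frequency at most $\Lambda$ are uniformly observable in time $C\log\Lambda$ if $\alpha+\beta=2$, and in time $C\Lambda^{(\alpha+\beta-2)/(2-\alpha+\beta)}$ if $\alpha+\beta>2$. The logarithm and the exponent are optimal. The main tool is a multiplier given by a sublinear function of the generator of dilations.
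\end{abstract}

\tableofcontents

\section{Introduction}\label{S1}

This paper asks when a wave on a cylinder with one degenerate end can be recovered from its flux through the other end. By the Hilbert Uniqueness Method \cite{Lions}, this is also the question of exact controllability from the nondegenerate boundary. For uniformly hyperbolic equations the answer is given by the geometric control condition \cite{BLR,BG}. For the one-dimensional operator $\pt_r(r^\alpha\pt_r)$, observation at $r=1$ succeeds exactly when $\alpha<2$ \cite{ACL}; see also \cite{Gueye}.

Much less is known in higher dimensions. Yang and Zhong \cite{YZ} raised the question for the matrix $\diag(1,r^\alpha)$, $1\le\alpha<2$, on $\mathbb T\times(0,1)$. They identified waves with a large angular component as an obstruction, and they added an observation on an interior strip. In \cite{YZ2} they noted that separated solutions rule out an estimate from the top boundary alone for a product model of this kind. Exact controllability also fails for the matrix $x_2^\alpha I$, $0<\alpha<1$, on a square \cite{YGZ}. Positive results are available when the degenerate boundary is a flat side of a planar domain \cite{YZhou}, or when the observation is made on the degenerate boundary itself \cite{HKT}.

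The obstruction in \cite{YZ} has two sources. First, every circle $r=\mathrm{const}$ is a closed ray. This has nothing to do with the degeneracy, and it disappears when the tangential speed decreases with $r$. Second, for smooth tangential coefficients and $\alpha>0$, the degenerate boundary is always totally geodesic for the travel time metric. Its geodesics never reach the observed boundary, and no smooth change of the tangential coefficients removes them. Geometric optics therefore suggests that observation from the nondegenerate boundary can never succeed.

We show that this prediction is right for $\alpha\ge1$ and wrong for $\alpha<1$. Below the threshold, waves cannot follow the geodesics of a repulsive degenerate boundary, and we obtain a necessary and sufficient condition for observability, together with the critical time. At and above the threshold we determine how long a wave of given frequency can stay hidden. The circle is replaced by any closed manifold, a setting proposed in \cite{YZ}, and the variables need not separate. To our knowledge these are the first exact observability results from the nondegenerate boundary alone when a whole closed component of the boundary, of positive dimension, is degenerate.

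We consider
\begin{equation}\label{eq:wave}
\begin{cases}
\pt_{tt}\vp-\pt_r(r^\alpha\pt_r\vp)-\Div_\theta(H\nabla_\theta\vp)=f &\text{in }\Omega\times\R,\\
\vp=0 &\text{on }\Gamma\times\R,\\
r^\alpha\pt_r\vp=0 &\text{on }\Gamma^*\times\R,\\
\vp(0)=\vp^0,\quad \pt_t\vp(0)=\vp^1 &\text{in }\Omega .
\end{cases}
\end{equation}
When $\alpha<1$, the condition on $\Gamma^*$ may be replaced throughout by $\vp=0$.

\begin{assumption}[Standing assumptions and notation]\label{ass}
$M$ is a closed Riemannian manifold of positive dimension, $\Omega=M\times(0,1)$, $\Gamma=M\times\{1\}$, $\Gamma^*=M\times\{0\}$, and $z=(\theta,r)$. We fix $\alpha\in[0,2)$ and $\beta>0$. The symmetric endomorphism
\[
H(\theta,r)=H_0(\theta)-r^\beta H_1(\theta,r)
\]
of $T_\theta M$ is uniformly positive definite. Here $H_0$ is smooth. The tensor $H_1$ is smooth on $M\times(0,1]$ and conormal at $r=0$, which means that all the derivatives $(r\pt_r)^j\nabla_\theta^kH_1$ are bounded. We put
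\[
K=-r^{1-\beta}\pt_rH=\beta H_1+r\pt_rH_1,\qquad \delta=1-\frac\alpha2,\qquad \gamma=\frac{\alpha+\beta-2}{2-\alpha+\beta}<1 .
\]
\end{assumption}

Every positive definite $H$ that is smooth on $\overline\Omega$ has this form with $\beta=1$. The energy is
\[
E(t)=\frac12\int_\Omega e(\vp)\df z,\qquad e(\vp)=|\pt_t\vp|^2+r^\alpha|\pt_r\vp|^2+H\nabla_\theta\vp\cdot\nabla_\theta\overline\vp .
\]
We say that \eqref{eq:wave} is \emph{observable in time $T$} if there is a constant $\cC$ such that
\begin{equation}\label{eq:obs}
E(0)\le \cC\iint_{\Gamma\times(0,T)}|\pt_r\vp|^2\df S\df t
\end{equation}
for all finite energy solutions with $f=0$. Let $\cA$ be the spatial operator in \eqref{eq:wave}. We denote by $\cC(T,\Lambda)$ the best constant in \eqref{eq:obs} for data spanned by the eigenfunctions of $\cA$ with eigenvalue at most $\Lambda^2$.

The first theorem needs no geometric hypothesis.

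\begin{theorem}\label{thm:A}
Let Assumption \ref{ass} hold with $\alpha+\beta\ge2$. Then \eqref{eq:wave} is not observable in any time. More precisely:
\begin{enumerate}
\item[(i)] If $\alpha+\beta=2$, there are $c,C>0$ such that $\cC(T,\Lambda)\ge c\Lambda e^{-CT}$ for all $T>0$ and all large $\Lambda$.
\item[(ii)] If $\alpha+\beta>2$, $0<\e<\gamma$ and $N>0$, then $\cC(\Lambda^{\gamma-\e},\Lambda)\ge\Lambda^N$ for all large $\Lambda$.
\end{enumerate}
\end{theorem}

The positive results are stated in terms of rays. Let $x=r^\delta/\delta$ be the travel time distance to $\Gamma^*$. For $\rho=(\theta,\eta)\in T^*M$ put $g(x,\rho)=H\eta\cdot\eta$, and let $X_g$ be the Hamilton field of $g$ in the variable $\rho$. An \emph{arc} is a solution in $\{x>0\}$ of
\begin{equation}\label{eq:ham}
\dot x=\xi,\qquad \dot\xi=-\tfrac12\pt_xg,\qquad \dot\rho=\tfrac12X_g,\qquad \xi^2+g=1 .
\end{equation}
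A \emph{ray} is a continuous curve $(x(t),\rho(t))$ such that $x$ vanishes only at isolated times, and which is an arc between these times. In particular the geodesics of $\Gamma^*$ are not rays. Let $T_0\in(0,\infty]$ be the supremum of the lengths of the time intervals during which a ray can avoid $\Gamma$. We use two conditions.
\begin{itemize}
\item[(R)] There are $c>0$ and $r_1\in(0,\frac14)$ such that $K\ge c\,\mathrm{Id}$ for $0<r\le2r_1$ and for $r=1$.
\item[(NT)] No ray avoids $\Gamma$ for all $t\in\R$.
\end{itemize}
Condition (R) says that $\Gamma^*$ repels rays and that $\Gamma$ is strictly convex.

\begin{theorem}\label{thm:B}
Let Assumption \ref{ass} and {\rm(R)} hold. Then \eqref{eq:wave} is observable in some time if and only if $\alpha+\beta<2$ and {\rm(NT)} holds. In that case $T_0<\infty$, and \eqref{eq:obs} holds for $T>T_0$ and fails for $T<T_0$.
\end{theorem}

\begin{theorem}\label{thm:C}
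Let Assumption \ref{ass}, {\rm(R)} and {\rm(NT)} hold. For $\Lambda\ge2$ put
\[
\cT(\Lambda)=
\begin{cases}
1,&\alpha+\beta<2,\\
\log\Lambda,&\alpha+\beta=2,\\
\Lambda^\gamma,&\alpha+\beta>2 .
\end{cases}
\]
There is $C>0$ such that $\cC(T,\Lambda)\le C$ whenever $\Lambda\ge2$ and $T\ge C\cT(\Lambda)$.
\end{theorem}

By Theorem \ref{thm:A}, neither the order $\log\Lambda$ nor the exponent $\gamma$ can be lowered. For smooth $H$ the three regimes are $\alpha<1$, $\alpha=1$ and $\alpha>1$, and $\gamma=(\alpha-1)/(3-\alpha)$. For smooth stratified media the characterization holds without any side condition.

\begin{corollary}\label{cor}
Let $H=b(r)\,\mathrm{Id}$ with $b\in C^\infty([0,1])$ positive, and let $\alpha\in[0,2)$. Then \eqref{eq:wave} is observable in some time if and only if $\alpha<1$ and $b'<0$ on $[0,1]$. The critical time is then
\[
T_0=2\sup_{\eta\ge0}\int_{\{r\in(0,1):\ \eta^2b(r)<1\}}\frac{r^{-\alpha/2}\df r}{\sqrt{1-\eta^2b(r)}} .
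\]
For $b(r)=1-\e r$ with $0<\e<1$, this equals $4/((1-\alpha)\sqrt\e)$.
\end{corollary}

\begin{remark}\label{rem}
(1) If $K\ge c\,\mathrm{Id}$ on all of $\Omega$, which is a condition of Herglotz type, then (R) and (NT) both hold. Indeed $x(t)$ is then convex along every ray. On a trapped ray it would be bounded on $\R$, hence constant, whereas $\xi=0$ implies $\dot\xi>0$.

(2) In particular, for $0<\e<1$ the matrix $\diag(1-\e r^\beta,r^\alpha)$ is observable from $\Gamma$ if and only if $\beta<2-\alpha$. Thus, in the whole range $1\le\alpha<2$ of \cite{YZ}, the interior strip can be traded for an arbitrarily small H\"older perturbation of the angular coefficient. It cannot be traded for a smooth one.

(3) If $H$ is smooth and $0<\alpha<1$, then $g$ is $C^1$ up to $x=0$ and $\pt_xg=0$ there. The geodesics of $\Gamma^*$ then solve \eqref{eq:ham} and never meet $\Gamma$. So Theorem \ref{thm:B} gives observability although a control condition imposed on all bicharacteristics, like the one used for $C^1$ metrics in \cite{BDL}, fails. Related nonuniqueness of bicharacteristics occurs for conormal potentials \cite{GW}.

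(4) We do not treat the time $T=T_0$. Apart from Corollary \ref{cor}, we do not characterize observability when $\alpha+\beta<2$ and (R) fails.
\end{remark}

The function $\cT$ has a simple meaning. An arc tangent to $\Gamma^*$ has $|\xi|\simeq r^{\beta/2}$, so it needs a time of order $\int r^{-(\alpha+\beta)/2}\df r$ to move away. At frequency $\Lambda$ the uncertainty principle cuts this integral off at $r\simeq\Lambda^{-2/(2-\alpha+\beta)}$, and the result is $\cT(\Lambda)$. The logarithm is the loss known for a hyperbolic closed orbit \cite{BZ,BBR}. When $\beta/\delta$ is an even integer larger than two, $\gamma$ is the exponent found by Christianson and Wunsch \cite{CW} for smooth warped products. In the stratified case each tangential mode solves a wave equation with a large potential, a problem studied for nondegenerate operators in \cite{Yax}.

The proof of the positive results has three ingredients. The first, and the main one, replaces the classical multiplier $r\pt_r$ by $G(\cD)$, where $\cD=-i(r\pt_r+\frac12)$ and $G'(\sigma)\simeq\langle\sigma\rangle^{-1-\gamma}$. Functions of the generator of dilations have been used for decay estimates by Soffer \cite{Soffer}. Here $G(\cD)$ respects the condition on $\Gamma^*$, and its commutators with the radial and the tangential parts of $\cA$ are separately positive. The three regimes correspond to $G$ growing like a power, growing like a logarithm, or staying bounded. The second ingredient is a weighted interpolation inequality, which plays the role of the uncertainty principle. The third is the propagation of defect measures as in \cite{GL,BG}, for which we prove a reflection law at $\Gamma^*$.

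Section \ref{S2} describes the solution spaces, the rays and the operator $\cD$. Section \ref{S3} begins with the construction of hidden waves, continues with the multiplier argument and the propagation along rays, and ends with the proofs of Theorems \ref{thm:C} and \ref{thm:B} and of Corollary \ref{cor}.

\section{Preliminary results}\label{S2}

Functions are complex valued. The $L^2$ norm is $\|\cdot\|$, and the inner product $(\cdot,\cdot)$ is linear in its first argument. We write $\langle\sigma\rangle=(1+\sigma^2)^{1/2}$.

\subsection{Solution spaces}

Put
\[
\fa(u,v)=\int_\Omega\big(r^\alpha\pt_ru\,\pt_r\overline v+H\nabla_\theta u\cdot\nabla_\theta\overline v\big)\df z .
\]
Let $V$ be the completion for $\fa$ of $C_c^\infty(M\times[0,1))$, as in \cite{YZ}. For the Dirichlet condition on $\Gamma^*$, complete $C_c^\infty(\Omega)$ instead. If $0\le\kappa<\frac12$, an integration by parts gives $(1-2\kappa)\|r^{-\kappa}u\|^2=-2\re(r^{1-\kappa}\pt_ru,r^{-\kappa}u)$. Hence, if also $\kappa\le\delta$,
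\begin{equation}\label{eq:hardy}
\|r^{-\kappa}u\|\le C\|r^{\alpha/2}\pt_ru\|,\qquad u\in V .
\end{equation}
With $\kappa>0$, this and Rellich's theorem show that $V\subset L^2(\Omega)$ is compact. The operator $\cA$ defined by $\fa$ is therefore positive and self-adjoint, with compact resolvent. For $(\vp^0,\vp^1)\in V\times L^2(\Omega)$ and $f\in L^2_{\rm loc}(\R;L^2(\Omega))$, the solution of \eqref{eq:wave} is given by the spectral theorem and Duhamel's formula. The energy is conserved if $f=0$. We write
\[
\cB(r)=-\Div_\theta(H(\cdot,r)\nabla_\theta),\qquad \cB_0=-\Div_\theta(H_0\nabla_\theta).
\]

Away from $\Gamma^*$ the operator $\cA$ is elliptic with smooth coefficients, so two classical facts apply. First, an eigenfunction of $\cA$ cannot have $\pt_ru=0$ on $\Gamma$, by unique continuation. Second, the multiplier $\zeta(t,r)\pt_r\vp$, with $\zeta$ a cut-off supported near $\Gamma$, gives the hidden regularity estimate \cite{Lions}
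\begin{equation}\label{eq:hidden}
\iint_{\Gamma\times(0,T)}|\pt_r\vp|^2\df S\df t\le C_\e\int_{-\e}^{T+\e}\!\int_{\{r>1-\e\}}\big(e(\vp)+|f|^2\big)\df z\df t,\qquad 0<\e\le\tfrac12 .
\end{equation}
The constant $C_\e$ does not depend on $T$.

\subsection{Rays}

Assume (R). Put $m=\beta/\delta$, so that $m<2$ if and only if $\alpha+\beta<2$. Let $x_1$ be the value of $x$ at $r=r_1$, and call $\{0<x\le x_1\}$ the collar. Since
\[
-\pt_xg=(\delta x)^{m-1}K\eta\cdot\eta ,
\]
the function $x(t)$ is convex along arcs in the collar.

\begin{lemma}\label{lem:rays}
Let $g(0,\rho_0)\le1$. If $g(0,\rho_0)<1$ or $m<2$, then exactly one arc starts from $(0,\rho_0)$ at a given time, and exactly one ends there. Otherwise there is no such arc. If $m<2$, the arc through any point of the collar reaches $x=x_1$, forward or backward, in a uniformly bounded time.
\end{lemma}

\begin{proof}
By convexity, an arc starting from $(0,\rho_0)$ has $\xi>0$ in the collar, so it can be parametrized by $x$. In a chart, \eqref{eq:ham} becomes
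\[
\rho(x)=\rho_0+\int_0^x\frac{X_g(y,\rho(y))}{2\xi(y)}\df y,\qquad
\xi(x)^2=1-g(0,\rho_0)+\int_0^x(\delta y)^{m-1}(K\eta\cdot\eta)(y,\rho(y))\df y .
\]
We regard this as a fixed point problem for a continuous function $\rho$ near $\rho_0$. If $g(0,\rho_0)<1$, then $\xi$ is bounded below, and the map is a contraction on a short interval.

If $g(0,\rho_0)=1$, then $\eta\ne0$ and $\xi\simeq x^{m/2}$. For two functions $\rho,\tilde\rho$ we have
\[
|\xi^{-1}-\tilde\xi^{-1}|\le Cx^{-3m/2}|\xi^2-\tilde\xi^2|\le Cx^{-m/2}\sup|\rho-\tilde\rho| .
\]
For $m<2$ this is integrable, so we again have a contraction, and the time $\int_0\df x/\xi$ is finite. For $m\ge2$ that time is infinite, so no arc exists. Arcs ending at $(0,\rho_0)$ are obtained by reversing time.

For the last assertion, start at $x=x_0$ and choose the time direction so that $\xi\ge0$. As long as $\xi\le\frac12$, the covector $\eta$ is bounded away from zero. Hence $\xi^2\ge\min\{\frac14,c(x^m-x_0^m)\}$. For $m<2$, the integral $\int_{x_0}^{x_1}(x^m-x_0^m)^{-1/2}\df x$ is bounded uniformly in $x_0$.
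\end{proof}

A ray leaves the collar between two contacts with $\Gamma^*$, so these contacts are at least $2x_1$ apart in time. Every arc thus extends uniquely to a ray, in both directions, until it meets $\Gamma$. We extend $H$ smoothly a little beyond $r=1$. By (R), an arc tangent to $\Gamma$ has $\ddot x>0$ at the point of contact. Therefore a ray arriving at $\Gamma$ from inside crosses it transversally, and every ray through a point of $\Gamma$ enters $\{r>1\}$ at once in at least one time direction.

\subsection{The generator of dilations}

We extend functions by zero to $M\times(0,\infty)$ and set $\cD=-i(r\pt_r+\frac12)$. The unitary map $v\mapsto e^{s/2}v(\theta,e^s)$ turns $\cD$ into $-i\pt_s$ and $r^a$ into $e^{as}$. Suppose that $G$ is bounded and holomorphic on a neighbourhood of $\{|\im\sigma|\le|a|\}$ and that $v,r^av\in L^2$. Then the Paley--Wiener theorem gives
\begin{equation}\label{eq:shift}
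r^aG(\cD)v=G(\cD+ia)r^av .
\end{equation}

\begin{lemma}\label{lem:interp}
Let $1+\gamma\le p<2$, put $\kappa=\frac14(2-\alpha+\beta)(p-1-\gamma)$, and suppose that $\kappa<\frac12$. For $\nu\ge0$ and $v\in V$ depending only on $r$,
\[
\nu^{2-p}\|r^{-\kappa}v\|^2\le C\|\langle\cD\rangle^{-p/2}r^{\alpha/2}\pt_rv\|^2+C\nu^2\|\langle\cD\rangle^{-p/2}r^{\beta/2}v\|^2 .
\]
\end{lemma}

\begin{proof}
By density we may take $v$ smooth. Put $\|y\|_{t,a}=\|\langle\cD\rangle^tr^ay\|$. In the variable $s$, with a smooth partition of unity $\chi(s-j)$,
\[
\|y\|_{t,a}^2\simeq\sum_{j\in\mathbb Z}e^{2aj}\|\chi(\cdot-j)y\|_{H^t(\R)}^2 .
\]
We have
\[
(-1,-\kappa)=\tfrac p2\big(-\tfrac p2,-\delta\big)+\big(1-\tfrac p2\big)\big(-\tfrac p2-1,\tfrac\beta2\big).
\]
Interpolation of Sobolev norms, followed by H\"older's inequality in $j$, therefore gives
\[
\|y\|_{-1,-\kappa}\le C\|y\|_{-p/2,-\delta}^{p/2}\,\|y\|_{-p/2-1,\beta/2}^{1-p/2}.
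\]
Take $y=r\pt_rv$. Then $r^{-\delta}y=r^{\alpha/2}\pt_rv$, and $r^ay=(i\cD-\frac12-a)r^av$ for $a=-\kappa$ and $a=\beta/2$. Since $\kappa<\frac12$, it follows that $\|r^{-\kappa}v\|\le C\|y\|_{-1,-\kappa}$. Also $\|y\|_{-p/2-1,\beta/2}\le C\|v\|_{-p/2,\beta/2}$. Young's inequality completes the proof.
\end{proof}

\section{Observability}\label{S3}

\subsection{Waves hidden at the degenerate boundary}

In this subsection $\gamma\ge0$, and (R) is not assumed.

\begin{proof}[Proof of Theorem \ref{thm:A}]
\emph{Step 1. The data.} Put $L=(\cB_0+1)^{1/2}$. By Weyl's law, for large $\Lambda$ the operator $L$ has an eigenvalue $\lambda\in[\Lambda/4,\Lambda/2]$. Let $\phi_\lambda$ be a normalized eigenfunction. Set $r_0=\lambda^{-2/(2-\alpha+\beta)}$, so that
\begin{equation}\label{eq:scale}
r_0^{\alpha-2}=\lambda^2r_0^\beta=\lambda^{1-\gamma}.
\end{equation}
Fix $0\ne\chi\in C_c^\infty(1,2)$ and put $u=r_0^{-1/2}\chi(r/r_0)\phi_\lambda(\theta)$. Let $\vp$ be the solution with data $(u,0)$ and $f=0$. Its energy is at least $c\lambda^2$.

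Let $S=\lambda^{-1}(L^2-\lambda^2)$ and $\cV=\cA-L^2$. For smooth $w$ supported in $\{r_0\le r\le2r_0\}$ define
\[
|w|_n=\sum_{j+k\le n}\|(r\pt_r)^jS^kw\| .
\]
Then $|u|_n\le C_n$. We also have
\begin{equation}\label{eq:class}
|\cV w|_n\le C_n\lambda^{1-\gamma}|w|_{n+2},\qquad |L^{-1}w|_n\le C_n\lambda^{-1}|w|_{n+1}.
\end{equation}
The second bound follows from $\lambda L^{-1}\le2+2|S|$. For the first, write $\cV=-\pt_rr^\alpha\pt_r+r^\beta\Div_\theta(H_1\nabla_\theta)-1$ and use \eqref{eq:scale}. The $l$-fold commutator of $S$ with $\lambda^{-2}\Div_\theta(H_1\nabla_\theta)$ is $\lambda^{-2-l}$ times a tangential differential operator of order $2+l$. It is therefore controlled by $(2+|S|)^{1+l/2}$. The same holds when $H_1$ is replaced by $(r\pt_r)^jH_1$.

Since $\cA-\lambda^2=\lambda S+\cV$, we obtain $\|(\cA-\lambda^2)^nu\|\le C_n\lambda^n$ for all $n$. Hence the part of $\vp$ corresponding to eigenvalues larger than $\Lambda^2$ has energy $O(\lambda^{-n})$ for every $n$. By \eqref{eq:hidden}, its observation is $O((1+T)\lambda^{-n})$. It therefore suffices to bound the observation of $\vp$ itself.

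\emph{Step 2. The case $\alpha+\beta>2$.} Let $T=\Lambda^{\gamma-\e}$. Define $\vp_0=\cos(\lambda t)u$ and
\[
\vp_{k+1}(t)=-\int_0^tL^{-1}\sin\big((t-t')L\big)\cV\vp_k(t')\df t' .
\]
These functions are supported in $\{r_0\le r\le2r_0\}$. By \eqref{eq:class}, $|\vp_k(t)|_n\le C_{k,n}\lambda^{-k\e}$ for $|t|\le T+1$. The sum $\vp_0+\dots+\vp_k$ has the same data as $\vp$, vanishes near $\Gamma$, and solves \eqref{eq:wave} with $f=\cV\vp_k$. Apply the energy inequality and \eqref{eq:hidden} to its difference with $\vp$. As $k$ is arbitrary, the observation of $\vp$ is $O(\lambda^{-n})$ for every $n$. This proves (ii).

\emph{Step 3. The case $\alpha+\beta=2$.} We claim that
\begin{equation}\label{eq:moment}
W(t):=\int_\Omega r^\beta e(\vp)\df z\le C\lambda e^{C|t|}.
\end{equation}
Together with \eqref{eq:hidden}, this proves (i).

By weak lower semicontinuity, it is enough to prove \eqref{eq:moment}, with uniform constants, for the Galerkin approximations that retain finitely many eigenfunctions of $\cB_0$, including $\phi_\lambda$. We keep the same notation for them, so that $\cB(r)$ is now a matrix. Let $\mathsf d=r^{\alpha/2}\pt_r$ be the closed operator defined on the form domain. Then $\cA=\mathsf d^*\mathsf d+\cB(r)$. Since $r^{\alpha/2+\beta-1}=r^{\beta/2}$ is bounded, multiplication by $r^\beta$ or by $\cB(r)$ preserves the domain of $\mathsf d$.

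Put $\psi=\mathsf d\vp$. Multiplying the equation by $r^\beta\pt_t\overline\vp$ gives
\[
|W'|\le C\|\psi\|W^{1/2}.
\]
Applying $\mathsf d$ to the equation gives
\[
\pt_{tt}\psi+\tilde\cA\psi=\psi-r^{\alpha/2}\cB'(r)\vp,\qquad \tilde\cA=1+\mathsf d\mathsf d^*+\cB(r).
\]
For $w$ in the form domain of $\tilde\cA$,
\[
|(r^{\alpha/2}\cB'\vp,w)|=|(r^{\beta/2}K\nabla_\theta\vp,\nabla_\theta w)|\le CW^{1/2}\|\tilde\cA^{1/2}w\| .
\]
Hence $Y=\|\psi\|^2+\|\tilde\cA^{-1/2}\pt_t\psi\|^2$ satisfies $|Y'|\le C(Y+W)$. By \eqref{eq:scale}, $Y(0)+W(0)\le C\lambda$. Gronwall's inequality for $Y+W$ gives \eqref{eq:moment}.
\end{proof}

\subsection{Multiplier argument}

From here to the end of Subsection \ref{sub:B} we assume (R).

\begin{proposition}\label{prop:mult}
Let $0\le p<2$. There are $\hbar>0$ and $C>0$ with the following property. Put $G_p(\sigma)=\int_0^\sigma\langle\hbar\sigma'\rangle^{-p}\df\sigma'$. For all $\lambda\in\R$ and all $v\in D(\cA)$ supported in $\{r\le r_1\}$,
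\begin{equation}\label{eq:mult}
\|\langle\cD\rangle^{-p/2}r^{\alpha/2}\pt_rv\|^2+\|\langle\cD\rangle^{-p/2}r^{\beta/2}\nabla_\theta v\|^2\le C\im\big((\cA-\lambda^2)v,G_p(\cD)v\big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1. An admissible multiplier.} For $0<\e\le1$ put
\[
w(\sigma)=(1+\sigma^2)^{-p/2}(1+\e\sigma^2)^{-1},\qquad G(\sigma)=\int_0^\sigma w(\hbar\sigma')\df\sigma' .
\]
On $|\im\sigma|\le\frac12$ we have $|w^{(k)}(\sigma)|\le C_kw(\re\sigma)$. These constants, and all constants below, are independent of $\e$. For small $\hbar$, the function $G$ is bounded and holomorphic on $|\im\sigma|\le2+\beta$. For real $\sigma$ and $|a|\le1+\beta$,
\begin{equation}\label{eq:taylor}
G(\sigma+ia)=G(\sigma)+ia\,w(\hbar\sigma)+\hbar\,w_a(\hbar\sigma),
\end{equation}
where $w_a$ is bounded in the class $S(w)$ of symbols whose derivatives of all orders are $O(w)$.

Consider the space defined like $V$ on $M\times(0,\infty)$, with norm $\|v\|+\|r^{\alpha/2}\pt_rv\|+\|\nabla_\theta v\|$. The dilations $e^{is\cD}$ act on it with norm at most $e^{|s|}$. For $k\ge1$, the operator $G(\cD)e^{-\cD^2/k}$ is a superposition of dilations with a kernel that is $O(e^{-2|s|})$, so it preserves this space. By \eqref{eq:shift} applied to $r\pt_rv$,
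\begin{equation}\label{eq:dG}
r^{\alpha/2}\pt_rG(\cD)v=G(\cD-i\delta)r^{\alpha/2}\pt_rv .
\end{equation}
The same formula holds for the regularized operators, and it shows that $G(\cD)e^{-\cD^2/k}v\to G(\cD)v$ in that norm. Thus $G(\cD)v$, cut off outside the support of $v$, belongs to $V$ and is a legitimate test function.

\emph{Step 2. The identity.} Put $\psi=r^{\alpha/2}\pt_rv$ and $y=r^{\beta/2}\nabla_\theta v$. The numbers $(v,G(\cD)v)$ and $(H_0\nabla_\theta v,G(\cD)\nabla_\theta v)$ are real. By \eqref{eq:shift} and \eqref{eq:dG},
\begin{equation}\label{eq:identity}
\im\big((\cA-\lambda^2)v,G(\cD)v\big)=\im\big(G(\cD+i\delta)\psi,\psi\big)+\tfrac12(Zy,y),
\end{equation}
where
\[
Z=i\big[G(\cD-\tfrac{i\beta}2)H_1-H_1G(\cD+\tfrac{i\beta}2)\big].
\]
By \eqref{eq:taylor}, for small $\hbar$ the first term on the right of \eqref{eq:identity} is at least $\frac\delta2\|w(\hbar\cD)^{1/2}\psi\|^2$.

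\emph{Step 3. The tangential term.} The quantity $(Zy,y)$ involves $H_1$ only on $\{r\le r_1\}$, so we may redefine $H_1$ elsewhere. Using a cut-off, join $K$ to the identity between $r_1$ and $2r_1$, and keep it equal to the identity for $r\ge2r_1$. In the variable $s=\log r$ set
\[
H_1(s)=\int_{-\infty}^se^{\beta(s'-s)}K(s')\df s' .
\]
This agrees with the original $H_1$ for $r\le r_1$. All its $s$-derivatives are bounded, and $\pt_sH_1+\beta H_1=K$ is uniformly positive definite on $\R$.

Fix $\theta$. An integration by parts in the kernel of $G(\cD)$ shows that $i[G(\cD),H_1]$ is the $\hbar$-pseudodifferential operator on $\R$ with amplitude
\[
w(\sigma)\int_0^1(\pt_sH_1)\big(s+t(s'-s)\big)\df t .
\]
With \eqref{eq:taylor}, it follows that $Z$ has symbol $w(\pt_sH_1+\beta H_1)=wK$ modulo $\hbar S(w)$. The composition and $L^2$-boundedness theorems \cite[Chapter 4]{Zworski} give
\[
Z=w(\hbar\cD)^{1/2}\big(K+O_{L^2\to L^2}(\hbar)\big)w(\hbar\cD)^{1/2},
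\]
uniformly in $\theta$ and $\e$. For a fixed small $\hbar$ we conclude that $(Zy,y)\ge c\|w(\hbar\cD)^{1/2}y\|^2$.

Finally let $\e\to0$. The two lower bounds converge by monotone convergence. The left side of \eqref{eq:identity} converges because $|G(\sigma)|\le|\sigma|$ and $\cD v\in L^2$.
\end{proof}

\subsection{Cut-off estimates near the degenerate boundary}

For $u\in D(\cA)$ and $\lambda\ge2$ we write $F=(\cA-\lambda^2)u$ and
\[
\cN_\e=\int_{\{r<\e\}}\big(r^\alpha|\pt_ru|^2+r^\beta|\nabla_\theta u|^2\big)\df z,\qquad \cN=\cN_1,\qquad \cR=\cN+\|F\|^2 .
\]
For $0<\varsigma<1$, let $\Pi_\varsigma$ be the spectral projector of $\cB_0$ onto $[0,\varsigma\lambda^2]$.

\begin{proposition}\label{prop:cut}
We have
\begin{equation}\label{eq:main}
\lambda^2\|r^{\beta/2}u\|^2\le C\cR,\qquad \lambda^2\|u\|^2\le C\cT(\lambda)^2\|F\|^2+C\cT(\lambda)\cN .
\end{equation}
Moreover there is $c>0$ such that, for small $\e$ and $\lambda\ge\lambda(\e)$,
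\begin{align}
\cN_\e+\lambda^2\|\Pi_\varsigma u\|^2_{L^2(r<\e)}&\le C_\varsigma\e^c\cR,\label{eq:nc1}\\
\lambda^2\|u\|^2_{L^2(r<\e)}&\le C\e^c\cR\qquad\text{if }\alpha+\beta<2.\label{eq:nc2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1. Low tangential frequencies.} Testing the equation against $\Pi_\varsigma u$ gives
\[
(1-\varsigma)\lambda^2\|\Pi_\varsigma u\|^2\le\cN+\big(C\lambda\cN^{1/2}+\|F\|\big)\|\Pi_\varsigma u\| .
\]
Hence
\begin{equation}\label{eq:low}
\lambda^2\|\Pi_\varsigma u\|^2\le C_\varsigma\big(\cN+\lambda^{-2}\|F\|^2\big).
\end{equation}
Let $\Pi=\Pi_{1/2}$. Since $\lambda^2\|r^{\beta/2}(1-\Pi)u\|^2\le C\cN$, the first inequality in \eqref{eq:main} follows.

\emph{Step 2. High tangential frequencies.} Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put $v=\chi(2r/r_1)u$. Then
\[
(\cA-\lambda^2)v=\chi(2r/r_1)F+F_1,
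\]
where $F_1$ is supported in $\{r\ge r_1/2\}$. By \eqref{eq:hardy},
\[
\|F_1\|+\|\cD v\|+\|\cD r^{\beta/2}v\|\le C\cN^{1/2}.
\]
The function $G_p$ is odd, and concave on $[0,\infty)$. Therefore
\[
|G_p(\sigma)|+|G_p(\sigma+i\beta/2)|\le CG_p(\lambda)(1+|\sigma|/\lambda).
\]
Formula \eqref{eq:shift} extends to $G_p$ by the regularization used above. With Step 1 we obtain
\[
\|G_p(\cD)v\|\le CG_p(\lambda)\big(\|u\|+\lambda^{-1}\cN^{1/2}\big),\qquad \|r^{\beta/2}G_p(\cD)v\|\le CG_p(\lambda)\lambda^{-1}\cR^{1/2}.
\]
We pair $F$ with the first bound and $F_1$ with the second. The right side of \eqref{eq:mult} is then at most $CG_p(\lambda)(\|F\|\|u\|+\lambda^{-1}\cR)$. On the left side, expand $v$ in eigenfunctions of $\cB_0$, with eigenvalues $\nu^2$, and apply Lemma \ref{lem:interp} to each coefficient. For $p$ and $\kappa$ as in that lemma, this gives
\begin{equation}\label{eq:high}
\lambda^2\|r^{-\kappa}(1-\Pi)v\|^2\le C\lambda^{p-1}G_p(\lambda)\big(\lambda\|F\|\|u\|+\cR\big).
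\end{equation}
The factor $\lambda^{p-1}G_p(\lambda)$ is comparable to $1$, $\log\lambda$ or $\lambda^{p-1}$ according as $p<1$, $p=1$ or $p>1$.

Take $p=1+\gamma$, so that $\kappa=0$ and this factor is comparable to $\cT(\lambda)$. Step 1 controls $\Pi v$ and $u-v$. Thus
\[
\lambda^2\|u\|^2\le C\cT(\lambda)\big(\lambda\|F\|\|u\|+\cR\big),
\]
which proves \eqref{eq:main}. If $\gamma<0$, we can also take $p\in(1+\gamma,1)$ with $0<\kappa<\frac12$. Then \eqref{eq:high} and \eqref{eq:main} give
\begin{equation}\label{eq:gain}
\lambda^2\|(1-\Pi)u\|^2_{L^2(r<\e)}\le C\e^{2\kappa}\cR,\qquad \e\le r_1/2 .
\end{equation}

\emph{Step 3. Thin layers.} Let $\e\le r_1/2$ and $v_\e=\chi(r/\e)u$. Apply \eqref{eq:mult} with $p=0$, for which $G_0(\cD)=\cD$. The commutator $[\cA,\chi(r/\e)]u$ is supported in $\{\e\le r\le2\e\}$, where it is bounded by $Cr^{\alpha-1}|\pt_ru|+C_\e|u|$. Also $|\cD v_\e|\le r|\pt_ru|+C|u|$. Hence
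\[
\cN_\e\le C_0(\cN_{2\e}-\cN_\e)+C\e^\delta\cR+C_\e\|u\|^2,
\]
with $C_0$ and $C$ independent of $\e$. Add $C_0\cN_\e$ to both sides, divide by $C_0+1$, and iterate over dyadic values of $\e$. This gives $\cN_\e\le C\e^c\cR+C_\e\|u\|^2$ for some $c>0$. Next, \eqref{eq:low} applied to $v_\e$ gives
\[
\lambda^2\|\Pi_\varsigma u\|^2_{L^2(r<\e)}\le C_\varsigma\big(\cN_{2\e}+C_\e\|u\|^2+C_\e\lambda^{-2}\cR\big).
\]
By \eqref{eq:main}, $\|u\|^2\le C\lambda^{-2}\cT(\lambda)^2\cR$, and $\cT(\lambda)=o(\lambda)$. This proves \eqref{eq:nc1}. Combining it with \eqref{eq:gain} proves \eqref{eq:nc2}.
\end{proof}

Estimate \eqref{eq:nc2} is what prevents waves from following the geodesics of $\Gamma^*$ below the threshold.

\subsection{Propagation along rays}

Let $h=1/\lambda\to0$ along a sequence. We consider solutions $\vp_h$ of \eqref{eq:wave}, with sources $f_h$, of one of two kinds.
\begin{itemize}
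\item[(S)] $\vp_h=e^{-it/h}u_h$, where $u_h\in D(\cA)$ satisfies $\cN=\lambda^2$ and $\cT(\lambda)\|F\|^2=o(\lambda^2)$.
\item[(W)] $\alpha+\beta<2$ and $\vp_h=e^{-it\sqrt\cA}u_h$, where $\|u_h\|=1$ and $u_h=\mathbf 1_{[1/2,2]}(h\sqrt\cA)u_h$.
\end{itemize}
In case (S), \eqref{eq:main} gives $\|r^{\beta/2}u_h\|\le C$ and $\|u_h\|^2\le C\cT(\lambda)$. In both cases, on bounded time intervals, $\vp_h$ and $h\nabla_{t,z}\vp_h$ are therefore bounded in $L^2(r>\e)$ for each $\e>0$, and
\begin{equation}\label{eq:errors}
h\|\vp_h\|^2\to0,\qquad h\|f_h\|(1+\|\vp_h\|)\to0 .
\end{equation}
If $\alpha+\beta<2$, then for every bounded interval $J$,
\begin{equation}\label{eq:nomass}
\lim_{\e\to0}\limsup_{h\to0}\int_J\|\vp_h\|^2_{L^2(r<\e)}\df t=0 .
\end{equation}
In case (S) this is \eqref{eq:nc2}. In case (W), multiply $\vp_h$ by a time cut-off and take the Fourier transform in $t$. Apply \eqref{eq:nc2} at the frequencies of modulus between $1/(4h)$ and $4/h$. The integral of $\cR$ over them is $O(h^{-2})$ by Plancherel's theorem, and the other frequencies contribute $o(1)$. If $\alpha+\beta\ge2$, then \eqref{eq:nomass} holds with $\Pi_\varsigma\vp_h$ in place of $\vp_h$, by \eqref{eq:nc1}.

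Extend $\vp_h$ by zero across $\Gamma$. After passing to a subsequence, it has a semiclassical defect measure $\mu$ in the variables $(t,\tau,x,\xi,\rho)$, $x>0$. The bound on $h\nabla_{t,z}\vp_h$ ensures that $\mu$ accounts for all the $L^2$ mass in compact subsets of $\{x>0\}$. We use two standard facts.
\begin{itemize}
\item In $\{0<r<1\}$, the measure $\mu$ is carried by $\{\xi^2+g=\tau^2\}$ and is invariant under the Hamilton flow \cite[Chapter 5]{Zworski}.
\item If $h\pt_r\vp_h\to0$ in $L^2_{\rm loc}(\Gamma\times J)$ for an open interval $J$, the same holds across $\Gamma$ for $t\in J$. Indeed, under the Dirichlet condition, the only boundary term in the transport equation for $\mu$ is given by the defect measure of $h\pt_r\vp_h|_\Gamma$ \cite{GL,BG}.
\end{itemize}
On the support of $\mu$ we have $-2\le\tau\le-\frac12$. After the momenta are divided by $|\tau|$, the Hamilton curves parametrized by $t$ are the arcs \eqref{eq:ham}.

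\begin{lemma}\label{lem:reflect}
The measure $\mu$ is invariant under transport along rays, including their contacts with $\Gamma^*$.
\end{lemma}

\begin{proof}
Let $q(t,\tau,\rho)$ be real, smooth and compactly supported in $\{\tau<0\}$. If $\alpha+\beta\ge2$, assume also that $\supp q\subset\{g(0,\rho)<\tau^2\}$. By Lemma \ref{lem:rays}, all contacts with $\Gamma^*$ then take place in this region. Let $Q$ be a symmetric semiclassical quantization of $q$ on $\R\times M$ with compactly supported kernel, and let $\chi_\e=\chi(x/\e)$.

Test the equation against $\chi_\e Q\vp_h$, integrate in time, and take $h$ times the imaginary part. The source term tends to zero by \eqref{eq:errors}. The radial term tends to $\int\xi(\pt_x\chi_\e)q\df\mu$. The remaining term is
\[
\frac h{2i}\int\big(\chi_\e[Q,\pt_{tt}+\cB(r)]\vp_h,\vp_h\big)\df t .
\]
The operator $h[Q,\pt_{tt}+\cB(r)]$ is bounded and microsupported in $\supp q$, uniformly in $r$. If $\alpha+\beta\ge2$, we are in case (S). For a suitable $\varsigma<1$ we may then replace $\vp_h$ by $\Pi_\varsigma\vp_h$ in this term, with an error $O(h\|u_h\|^2)=o(1)$. In all cases \eqref{eq:nomass} yields
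\begin{equation}\label{eq:flux}
\lim_{\e\to0}\int\xi(\pt_x\chi_\e)q\df\mu=0 .
\end{equation}

Fix a small $\e_0$ and consider the maximal arcs in the collar that meet $\supp q\cap\{x\le\e_0\}$. Each of them reaches $x=x_1$ transversally in a bounded time, in at least one direction. For $\alpha+\beta<2$ this is Lemma \ref{lem:rays}. Otherwise it holds because $|\xi|$ is bounded below at the point where the arc meets that set. By interior invariance, the restriction of $\mu$ to these arcs is a superposition of the measures $\mathrm dt$ on each arc, with respect to a measure $\pi$ on the set of arcs. The measure $\pi$ is finite, since $\mu$ is finite on $\{x\ge x_1/2\}$ over bounded time intervals.

The integral in \eqref{eq:flux} equals
\[
\int\left(\int|\tau|\,q\,\frac{\mathrm d}{\mathrm dt}\chi_\e(x(t))\df t\right)\df\pi .
\]
Since $x(t)$ is convex, the inner integral is bounded by $4\sup|q|$. As $\e\to0$, it tends to the value of $|\tau|q$ at the end point if the arc ends on $\Gamma^*$. It tends to minus the value at the starting point if the arc starts on $\Gamma^*$, and to zero otherwise. By dominated convergence, the images of $\pi$ under the end point map and under the starting point map agree. By Lemma \ref{lem:rays}, each contact point determines exactly one incoming and one outgoing arc. So continuation along rays carries the measure on incoming arcs to the measure on outgoing arcs.
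\end{proof}

\begin{corollary}\label{cor:zero}
Let $J$ be an open interval, possibly $\R$, such that no ray avoids $\Gamma$ throughout $J$. If $h\pt_r\vp_h\to0$ in $L^2_{\rm loc}(\Gamma\times J)$, then $\mu=0$ on $\{t\in J\}$.
\end{corollary}

\begin{proof}
Every characteristic point with $t\in J$ and $0<r\le1$ is carried along its ray into $\{r>1\}$, within $J$ and after finitely many contacts with $\Gamma^*$. The elapsed time can be chosen rational. Since $\mu=0$ on $\{r>1\}$, invariance shows that these points form a countable union of null sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}

\emph{Step 1. A resolvent estimate.} We claim that for all large $\lambda$ and all $u\in D(\cA)$,
\begin{equation}\label{eq:N}
\cN\le C\cT(\lambda)\|F\|^2+C\|\pt_ru\|^2_{L^2(\Gamma)} .
\end{equation}
Otherwise there is a sequence of type (S) with $h\pt_ru_h\to0$ in $L^2(\Gamma)$. By (NT) and Corollary \ref{cor:zero}, $\mu=0$. Thus $u_h\to0$ in $L^2(r>\e)$ for every $\e>0$. Testing the equation against $\zeta(r)^2u_h$, with $\zeta$ vanishing near $0$, we get $\cN-\cN_\e=o(\lambda^2)$. On the other hand, $\cN_\e\le C\e^c\lambda^2$ by \eqref{eq:nc1}. For small $\e$ this contradicts $\cN=\lambda^2$.

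Combining \eqref{eq:N} with \eqref{eq:main}, we obtain for $\Lambda\ge2$
\begin{equation}\label{eq:res}
\lambda^2\|u\|^2\le C\cT(\Lambda)^2\|(\cA-\lambda^2)u\|^2+C\cT(\Lambda)\|\pt_ru\|^2_{L^2(\Gamma)},\qquad |\lambda|\le2\Lambda,
\end{equation}
at first for large $|\lambda|$. For bounded $\lambda$, a failure of \eqref{eq:res} would produce by compactness an eigenfunction with $\pt_ru=0$ on $\Gamma$, which is impossible. If $u$ is spanned by eigenfunctions with eigenvalue at most $\Lambda^2$, then \eqref{eq:res} also holds for $|\lambda|\ge2\Lambda$, by the spectral theorem.

\emph{Step 2. Return to the time domain.} We follow \cite{BZ,Miller}. Let $\vp$ be a solution with $f=0$ and data in this span. Fix a real $0\ne\zeta\in C_c^\infty(0,1)$ and put $\zeta_T(t)=\zeta(t/T)$, $T\ge1$. The function $\zeta_T\vp$ solves \eqref{eq:wave} with source $2\zeta_T'\pt_t\vp+\zeta_T''\vp$, whose squared $L^2$ norm in space and time is at most $CE(0)/T$. Apply \eqref{eq:res} to the Fourier transform of $\zeta_T\vp$ and integrate in $\lambda$:
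\[
\int\|\pt_t(\zeta_T\vp)\|^2\df t\le\frac{C\cT(\Lambda)^2}TE(0)+C\cT(\Lambda)\iint_{\Gamma\times(0,T)}|\pt_r\vp|^2\df S\df t .
\]
Testing the equation against $\zeta_T^2\vp$ gives
\[
\int\zeta_T^2\big(\|\pt_t\vp\|^2-\fa(\vp,\vp)\big)\df t=O(E(0)).
\]
So the left side of the previous inequality is at least $(cT-C)E(0)$. When $T/\cT(\Lambda)$ is large, the terms containing $E(0)$ can be absorbed, and we obtain $\cC(T,\Lambda)\le C\cT(\Lambda)/T\le C$. \qed

\subsection{Proof of Theorem \ref{thm:B}}\label{sub:B}

By Theorem \ref{thm:A} we may assume that $\alpha+\beta<2$.

\emph{Step 1. Failure for $T<T_0$.} There are $\e>0$ and a ray that stays in $\{r<1-2\e\}$ for $t\in J=(-2\e,T+2\e)$, with $x(0)>0$. Let $u_h$ be a normalized coherent state at the point of this ray at time $0$. Since $\|(h^2\cA-1)u_h\|\to0$, a spectral truncation that changes $u_h$ by $o(1)$ gives a sequence of type (W).

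For small $|t|$, interior propagation shows that $\mu$ is the measure $\mathrm dt$ on the ray. By Lemma \ref{lem:reflect}, the ray carries the mass $|J|$ over $J$. This is all the mass of $\vp_h$, so $\vp_h\to0$ in $L^2(J\times\{r>1-2\e\})$. The functions $h^2\pt_{tt}\vp_h=-h^2\cA\vp_h$ are bounded in $L^2$. Integrating by parts with a cut-off, we see that the right side of \eqref{eq:hidden} is $o(h^{-2})$. Since $E(0)\simeq h^{-2}$, inequality \eqref{eq:obs} fails.

If (NT) fails, then $T_0=\infty$, and so observability fails in every time. If (NT) holds, Theorem \ref{thm:C} gives \eqref{eq:obs} with $T$ and $\cC$ independent of $\Lambda$. By density and \eqref{eq:hidden}, it then holds for all data. In particular $T_0<\infty$.

\emph{Step 2. High frequencies for $T>T_0$.} Choose an open interval $J$ of length greater than $T_0$ with $\overline J\subset(0,T)$. For small $h$, all solutions of type (W) satisfy
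\begin{equation}\label{eq:block}
E(0)\le C\iint_{\Gamma\times J}|\pt_r\vp_h|^2\df S\df t .
\end{equation}
Otherwise Corollary \ref{cor:zero} would give $\mu=0$ over $J$, whereas \eqref{eq:nomass} shows that $\mu$ has mass $|J|$ there. By complex conjugation, \eqref{eq:block} also holds for the opposite sign of the time frequency.

Choose a real $\phi\in C_c^\infty(\frac12,2)$ with $\sum_j\phi(2^{-j}\sigma)^2=1$ for $\sigma>0$. Choose $\zeta\in C_c^\infty(0,T)$ equal to $1$ near $\overline J$. Let $\vp$ be any finite energy solution with $f=0$, and put $y=\pt_r\vp|_\Gamma$ and $D_t=-i\pt_t$. By \eqref{eq:hidden} and the rapid decay of the convolution kernel,
\[
\|\phi(\pm2^{-j}D_t)((1-\zeta)y)\|^2_{L^2(\Gamma\times J)}\le C4^{-j}E(0).
\]
Apply \eqref{eq:block} to $\phi(\pm2^{-j}D_t)\vp$ and sum over both signs and over $j\ge j_0$, with $j_0$ large. This gives
\begin{equation}\label{eq:weak}
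E(0)\le C\iint_{\Gamma\times(0,T)}|\pt_r\vp|^2\df S\df t+CE_{\rm low},
\end{equation}
where $E_{\rm low}$ is the energy of a fixed finite number of modes.

\emph{Step 3. Low frequencies.} We use the compactness--uniqueness argument of \cite{BLR}. By \eqref{eq:weak}, for each $T'>T_0$ the solutions with zero observation on $(0,T')$ form a finite-dimensional space. These spaces decrease with $T'$, so they are constant near some $T'\in(T_0,T)$. That space is invariant under small time translations, hence under all of them. If it were nontrivial, it would contain a standing wave with $\pt_r\vp=0$ on $\Gamma$, which is impossible. So the observation on $(0,T)$ is injective, and the finite rank term in \eqref{eq:weak} can be removed by compactness. \qed

\subsection{Proof of Corollary \ref{cor}}

If $\alpha<1$ and $b'<0$ on $[0,1]$, we apply Theorem \ref{thm:B} and Remark \ref{rem}(1) with $\beta=1$. Along a ray, $|\eta|$ is constant and $\xi^2=1-|\eta|^2b$. The ray descends from $\Gamma$ to a turning point or to $\Gamma^*$ and then returns. This gives the formula for $T_0$.

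For $b=1-\e r$, the integral in that formula increases with $\eta$ on $[0,1]$. For $\eta\ge1$, put $r_\eta=(1-\eta^{-2})/\e$. If $r_\eta<1$, the integral equals
\[
\frac1{\eta\sqrt\e}\int_0^{1-r_\eta}(s+r_\eta)^{-\alpha/2}s^{-1/2}\df s,
\]
and otherwise it is zero. This decreases with $\eta$. So the supremum is attained at $\eta=1$, which gives the stated value.

For the converse, Theorem \ref{thm:A} with $\beta=1$ excludes $\alpha\ge1$, and with $\beta=2$ it excludes $b'(0)=0$. Two cases remain. Either $b'>0$ on $[0,1]$, and we put $r_*=0$; or $b'(r_*)=0$ for some $r_*\in(0,1]$.

Let $u$ be the normalized product of an eigenfunction of $-\Delta_M$, with eigenvalue $\nu^2\to\infty$, and a bump function in $r$ of width $\nu^{-1/2}$ adjacent to $r_*$. For $\vp=e^{-it\sqrt\cA}u$ we have $E(0)\simeq\nu^2$, and the quantity
\[
I=\|r^{\alpha/2}\pt_r\vp\|^2+\nu^2\int_\Omega(b-b(r_*))|\vp|^2\df z
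\]
is conserved.

In the first case $I=O(\nu^{3/2})$, and both of its terms are nonnegative. In the second case $I=O(\nu)$ and $\|(\sqrt\cA-\nu\sqrt{b(r_*)})u\|=O(1)$. Then $W=\int_\Omega(r-r_*)^2e(\vp)\df z$ satisfies
\[
W(0)\le C\nu,\qquad |W'|\le C\|r^{\alpha/2}\pt_r\vp\|W^{1/2},\qquad \|r^{\alpha/2}\pt_r\vp\|^2\le C\nu+CW,
\]
so $W=O(\nu)$ on $[0,T]$. In both cases, uniformly on $[0,T]$,
\[
\|r^{\alpha/2}\pt_r\vp\|^2+\nu^2\int_{\{r>1/2\}}|b'||\vp|^2\df z=o(\nu^2).
\]
Finally, let $\zeta(r)$ vanish on $[0,\frac12]$ and equal $1$ near $r=1$. The multiplier $\zeta\pt_r\vp+\frac12\zeta'\vp$ gives
\[
\iint_{\Gamma\times(0,T)}|\pt_r\vp|^2\df S\df t\le C_T\sup_{[0,T]}\Big(\nu\|r^{\alpha/2}\pt_r\vp\|+\|r^{\alpha/2}\pt_r\vp\|^2+\nu^2\int_\Omega|\zeta b'||\vp|^2\df z\Big)=o(\nu^2).
\]
Hence \eqref{eq:obs} fails for every $T$. \qed

\end{document}
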